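\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}
\newtheorem{remark}{Remark}

\newcommand{\Menus}{\mathfrak{M}}
\newcommand{\Amod}{\mathcal{A}}
\newcommand{\Bmod}{\mathcal{B}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Unit}{\mathsf{Unit}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Same}{\mathsf{Same}}
\newcommand{\Bit}{\mathsf{Bit}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\outp}{\mathrm{out}}

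\title{\textbf{Almost separable joint choices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A joint choice is separable if what is picked in some dimensions never depends on what is offered in the others. We ask whether a joint choice that seldom violates this condition must be close to a separable one, when menus are drawn uniformly from a product domain. In two dimensions, or without ties, the answer is positive and the rate is linear. In three dimensions with arbitrarily many ties, it is negative. If at most $m$ items are picked in each of $n$ dimensions, the answer is positive, but the rate is not polynomial once $n\geq 3$ and $m\geq 2$. Our main result is that, already for binary menus, the rate passes every level of the Ackermann hierarchy as dimensions are added. Consequently, for complete joint choices with at most two picks per dimension, separability can be tested with a number of observations that does not depend on the number of items. Yet in the worst case this number eventually exceeds every primitive recursive function of $n$, even if the test need only reject choices that must be altered on $99\%$ of the menus.
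\end{abstract}

\section*{Introduction}

Data on multidimensional decisions cover a small part of the possible menus. An experimenter who wants to know whether these decisions are independent across dimensions can sample some pairs of menus and look for a violation. Suppose that none is found. What has been learned about the whole behavior?

We study this question for the \textit{joint choices} of \citet{CGPS}. A joint choice selects a nonempty set of alternatives from each menu, and a menu lists the available items in each of $n$ dimensions. It is \textit{separable} if, for every set $S$ of dimensions, the picks in $S$ depend only on the items offered in $S$. We work on product domains, with uniformly drawn menus, and compare two numbers. The \textit{violation rate} measures how often the picks in a set of dimensions change when the other dimensions are redrawn. The \textit{distance} is the least fraction of menus on which the choice must be altered to become separable. Sampling estimates the first number, whereas the second says how well separability describes the agent. We call separability \textit{stable} if a small violation rate forces a small distance, however many items there are.

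Stability turns out to depend on ties. Without ties, or in two dimensions, the distance is at most $n$ times the violation rate. In three dimensions with unboundedly many ties, the violation rate can tend to zero while the distance stays at least $1/2$. If at most $m$ items are picked in each dimension, stability holds again (Theorem~\ref{T:finite}). Its rate, however, is polynomial only if $n=2$ or $m=1$ (Theorem~\ref{T:poly}).

Our main result shows how far from polynomial the rate becomes. Let $F_r$ be the $r$-th function of the Ackermann hierarchy, so that $F_2$ is exponential and $F_3$ is of tower type. For $r\geq2$, $n=8r+27$ and $k\geq n$, we construct a joint choice on binary menus with
\[
\text{distance at least } 2^{-kn}\qquad\text{and}\qquad \text{violation rate at most } 4^n\,2^{-F_r(k)}
\]
(Theorem~\ref{T:main}). We then show that looking for violations is, up to a polynomial for each fixed $n$, the best way to test separability (Theorem~\ref{T:tests}). Hence no test, however its menus are selected, has a primitive recursive bound on the number of observations (Corollary~\ref{C:main}).

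The reason is that a separable joint choice must pick something from every menu, and separability carries constraints from frequent menus to rare ones. We make these constraints perform a very long computation. The computation survives any alteration of a small fraction of the menus, and it ends in a contradiction that the data display only on extremely rare menus.

\subsubsection*{Relation with literature}

\citet{CGPS} seek to reduce the number of \textit{sets of dimensions} on which separability must be checked, each check involving all the menus. We are concerned with the number of \textit{menus}. Their notion extends the two-dimensional one of \citet{CMT}; see also \citet{KPA}. In the foundations of physics, the same condition is known as possibilistic no-signalling \citep{AB}. \citet{Echenique} shows that testing separability of a utility function is computationally hard. Our lower bounds concern information, and hold with unlimited computation.

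The notion of test comes from \citet{GGR}. Without ties, the problem is a form of direct product testing \citep{DG}, and our linear bound is the usual plurality argument. We deduce stability from the induced hypergraph removal lemma, in the form that \citet{AT} obtain by extending \citet{RSch}. The bound in three dimensions rests on the graphs of \citet{RSz} and \citet{Behrend}, which \citet{AF} use in a similar spirit for comparability graphs. \citet{GS} survey polynomial testability.

Two lines of work are closest to our main result. \citet{MS} prove that hypergraph regularity requires Ackermann-type bounds. This limits a method of proof, and does not by itself limit the tests of a given property. \citet{OpenAI} and \citet{Wang} show that polynomial removal fails for ordered binary matrices, by making a fixed pattern geometrically rare while it remains costly to remove. Our construction starts from the same kind of trade-off and iterates it. It also uses the self-correction of linear functions \citep{BLR} and the link between Horn rules and pebble games \citep{KV}; our registers play the part of the one-way switches of \citet{KP}. What is particular to the present problem is that the property cannot be designed to suit the construction. Separability is given in advance, and each dimension supplies a single bit.

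\smallskip
Section~\ref{S:measure} defines the violation rate and the distance. Section~\ref{S:stability} establishes stability and determines when it is polynomial. Section~\ref{S:many} proves the main result, and Section~\ref{S:tests} draws its consequences for tests. Section~\ref{S:conclusions} concludes.

\section{Measuring separability}\label{S:measure}

We first recall joint choices, and then introduce two measures of their departure from separability.

\subsection*{Joint choices}

We write $[a]=\{1,\dots,a\}$ and use the following notation:
\begin{itemize}
\item $Q=[n]$, with $n\geq2$, is the set of \textit{dimensions}, and $-S=Q\setminus S$;
\item $X_q$ is a finite set of \textit{items}, and $\Menus_q$ is a nonempty family of nonempty subsets of $X_q$;
\item $\Menus=\prod_{q}\Menus_q$ is the \textit{domain}, and its elements $A=(A_q)_{q\in Q}$ are the \textit{menus};
\item $A_S=(A_q)_{q\in S}$ is a \textit{partial menu}, and $\pi_S$ is the projection of alternatives onto $S$.
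\end{itemize}
All domains in this paper are products. The domain is \textit{complete} if each $\Menus_q$ contains all nonempty subsets of $X_q$, and \textit{binary} if each member of each $\Menus_q$ has two items.

\begin{definition}[\citealp{CGPS}]
A \textit{joint choice} assigns to each $A\in\Menus$ a nonempty set $c(A)\subseteq\prod_q A_q$. It is \textit{$S$-separable} if $A_S=B_S$ implies $\pi_Sc(A)=\pi_Sc(B)$; we then denote this set by $c_S(A_S)$. It is \textit{separable} if it is $S$-separable for every nonempty $S\subseteq Q$.
\end{definition}

The \textit{width} of $c$ is the largest size of a set $\pi_qc(A)$. Width one means that there are no ties, and binary domains give width at most two.

Two immediate properties of a separable $c$ will be used often. First, if $x\in c(A)$ and $B_S=A_S$, then some $x'\in c(B)$ agrees with $x$ on $S$. We say that we pass from $A$ to $B$ \textit{keeping} $S$. Second, separability is preserved by \textit{relabelling}. That is, let $\Menus'$ be another domain, and take maps $f_q\colon\Menus'_q\to\Menus_q$ and $g_{B_q}\colon f_q(B_q)\to B_q$. Then $B\mapsto g_B(c(f(B)))$, where the maps act coordinatewise, is separable on $\Menus'$.

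With ties, it is not enough to check one dimension at a time.

\begin{counterexample}[\it Ties and unions of dimensions]
Consider the two menus below, and set
\[
c(ab,xy,p)=\{(a,x,p),(b,y,p)\},\qquad c(ab,xy,q)=\{(a,y,q),(b,x,q)\}.
\]
The third dimension does not affect which items are picked in the first two, but it affects how they are paired. So $c$ is $\{1\}$-separable and $\{2\}$-separable, but not $\{1,2\}$-separable. Thus the closure under unions stated in Theorem~1(i) of \citet{CGPS}, which is valid without ties, does not extend to all joint choices. We make no use of it.
\end{counterexample}

\subsection*{Violations and distance}

\begin{definition}
Let $A$ be a uniformly drawn menu, and obtain $A'$ from $A$ by redrawing the dimensions in $-S$ uniformly and independently. The \textit{violation rate} of $c$ is
\[
\viol(c)=\max_S\,\viol_S(c),\qquad\text{where}\quad \viol_S(c)=\Pr[\pi_Sc(A)\neq\pi_Sc(A')].
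\]
The \textit{distance} $\dist(c)$ is the minimum of $\Pr[c(A)\neq c'(A)]$ over all separable joint choices $c'$ on $\Menus$, of any width.
\end{definition}

\begin{lemma}\label{L:basic}
The following hold for every joint choice $c$:
\begin{itemize}
\item[\rm(i)] $\viol(c)\leq\sum_q\viol_{-\{q\}}(c)$; in particular, $c$ is separable if it is $-\{q\}$-separable for all $q$;
\item[\rm(ii)] if $\bar c_S(A_S)$ is a most frequent value of $\pi_Sc$ among the menus that extend $A_S$, then $\Pr[\pi_Sc(A)\neq\bar c_S(A_S)]\leq\viol_S(c)$.
\end{itemize}
\end{lemma}

\begin{proof}
\underline{(i):} Redraw the dimensions in $-S$ one at a time. The step that redraws $q$ changes $\pi_Sc$ only if it changes $\pi_{-\{q\}}c$, which has probability $\viol_{-\{q\}}(c)$.

\underline{(ii):} Given $A_S$, the sets $\pi_Sc(A)$ and $\pi_Sc(A')$ are independent and identically distributed. The probability that they coincide is at most that of the most frequent value.
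\end{proof}

\begin{definition}
For $0<\varepsilon<1$, the \textit{modulus of stability} $M(n,m,\varepsilon)$ is the supremum of $1/\viol(c)$ over all joint choices $c$ with $n$ dimensions, width at most $m$, and $\dist(c)\geq\varepsilon$.
\end{definition}

Thus a violation rate below $1/M(n,m,\varepsilon)$ guarantees a distance below $\varepsilon$. The modulus is nondecreasing in $m$. It is also nondecreasing in $n$, since adding a dimension with one menu and a constant pick changes neither $\viol$ nor $\dist$.

\begin{remark}[\it Altering versus discarding]
The distance is an index in the manner of \citet{HM}: it counts the observations that one separable model, defined on all of $\Menus$, must leave unexplained. Merely discarding menus until the rest contains no violation is much easier. By Lemma~\ref{L:basic}(ii), it suffices to discard a fraction $2^n\viol(c)$. But the remaining data may be compatible with no separable joint choice on $\Menus$.
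\end{remark}

\section{Stability of separability}\label{S:stability}

In all our examples, the members of $\Menus_q$ are pairwise disjoint copies of one set. We identify each copy with its index, and each item with the element that it copies.

\subsection*{Unbounded and bounded ties}

Without a bound on ties, separability is not stable.

\begin{counterexample}[\it Instability in three dimensions]
Let $p\geq3$ be a prime. In each dimension the menus are indexed by $\mathbb F_p$. They are copies of $\mathbb F_p$ in dimensions $1$ and $2$, and of $\mathbb F_p^2$ in dimension $3$. Set
\[
c(i,j,s)=\{(z_1+iz_2,\;z_1+jz_2+s,\;z): z=(z_1,z_2)\in\mathbb F_p^2\}.
\]
This choice is $\{1,3\}$-separable and $\{2,3\}$-separable, and $\pi_{\{1,2\}}c(i,j,s)=\mathbb F_p^2$ whenever $i\neq j$. Hence $\viol(c)\leq1/p$.

Now let $c'$ be separable. Put $I_s=\{i: c'_{\{1,3\}}(i,s)=c_{\{1,3\}}(i,s)\}$, and define $J_s$ likewise for $\{2,3\}$. If $i\in I_s\cap J_s$, every pair in $c'_{\{1,2\}}(i,i)$ has the form $(x,x+s)$, so $i$ determines $s$. Thus the numbers $e_s=|I_s\cap J_s|$ sum to at most $p$. The number of menus on which $c'=c$ is at most
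\[
\sum_s|I_s||J_s|\leq\sum_s\frac{(p+e_s)^2}{4}\leq\frac{p^3+3p^2}{4}\leq\frac{p^3}{2}.
\]
Therefore $\dist(c)\geq1/2$, and $M(3,p^2,1/2)\geq p$.
\end{counterexample}

To treat bounded ties we need a known result. A \textit{colored hypergraph} on a finite set $W$ assigns a color to each vertex and to each ordered $n$-tuple of distinct vertices. The colors come from two fixed finite palettes, each of size at least two. A property is \textit{hereditary} if it is preserved by isomorphisms and by restrictions to subsets of $W$.

\begin{theorem*}[\citealp{AT}, Theorem 1.5]
For every hereditary property $\mathcal P$ and every $\eta>0$, there are $N$ and $\delta>0$ such that the following holds. Let $H$ be a colored hypergraph on $W$, with $|W|\geq N$, whose restriction to at least a fraction $1-\delta$ of the $N$-subsets of $W$ has $\mathcal P$. Then some $H'$ on $W$ has $\mathcal P$, and has the same restriction as $H$ on all but a fraction $\eta$ of the $n$-subsets of $W$.
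\end{theorem*}

\begin{theorem}\label{T:finite}
$M(n,m,\varepsilon)$ is finite for all $n$, $m$ and $\varepsilon$.
\end{theorem}

\begin{proof}
We may assume $m\geq2$. Color vertices by $Q$, and tuples by nonempty subsets of $[m]^n$. Call a tuple \textit{transversal} if its $q$-th vertex has color $q$ for all $q$. Let $\mathcal P$ say that two transversal tuples that differ only in position $q$ have colors with the same projection onto $-\{q\}$. This property is hereditary. Let $N$ and $\delta$ correspond to $\eta=\varepsilon/(2n^n)$.

Let $c$ have width at most $m$, and put $v=\viol(c)$. Fix surjections $g_{A_q}\colon[m]\to\bar c_q(A_q)$. Call $A$ \textit{regular} if $\pi_qc(A)=\bar c_q(A_q)$ for all $q$. By Lemma~\ref{L:basic}(ii), this fails with probability at most $nv$. Put $\hat c(A)=g_A^{-1}(c(A))$ for regular $A$, and $\hat c(A)=[m]^n$ otherwise. For regular $A$ we have $g_A(\hat c(A))=c(A)$ and $\pi_S\hat c(A)=g_{A_S}^{-1}(\pi_Sc(A))$. So redrawing dimension $q$ changes $\pi_{-\{q\}}\hat c$ with probability at most $(2n+1)v$.

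Let $L\geq N+2$ be a multiple of all the $|\Menus_q|$. For each $q$ take $L$ vertices of color $q$, with equally many of them representing each member of $\Menus_q$. Give color $\hat c(A)$ to each transversal tuple that represents $A$, and color the other tuples arbitrarily. A failure of $\mathcal P$ involves $n+1$ vertices. At most $n(2n+1)vL^{n+1}$ ordered $(n+1)$-tuples of distinct vertices witness one, out of at least $L^{n+1}$. Hence a random $N$-subset fails $\mathcal P$ with probability at most $n(2n+1)N^{n+1}v$.

Suppose that this number is at most $\delta$ and that $nv<\varepsilon/2$. We obtain $H'$ with $\mathcal P$. The transversal $n$-sets of $H$ form at least a fraction $n^{-n}$ of all $n$-sets, so at most a fraction $\varepsilon/2$ of them are changed. In particular, every vertex color occurs in $H'$.

Draw a representative $\rho(A_q)$ of each $A_q$, uniformly and independently. If its color in $H'$ is not $q$, replace it by any vertex of color $q$ in $H'$. Put $c'(A)=g_A(H'(\rho(A)))$. By $\mathcal P$ and Lemma~\ref{L:basic}(i), $c'$ is separable. Moreover, $c'(A)=c(A)$ whenever $A$ is regular and the $n$-set first drawn for $A$ is unchanged. For uniform $A$, this $n$-set is a uniform transversal of $H$. Averaging over $\rho$ gives $\dist(c)\leq nv+\varepsilon/2<\varepsilon$.
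\end{proof}

\subsection*{Polynomial rates}

We can say exactly when the modulus is polynomial. We use the following fact, which \citet{RSz} derive from the construction of \citet{Behrend}. There is $\gamma>0$ such that, for every small enough $\beta>0$, some tripartite graph with parts of equal size $N$ has at least $\beta N^2$ edge-disjoint triangles, and at most $\beta^{\gamma\log(1/\beta)}N^3$ triangles in all.

\begin{theorem}\label{T:poly}
The following statements hold:
\begin{itemize}
\item[\rm(i)] if $n=2$ or $m=1$, then $M(n,m,\varepsilon)\leq n/\varepsilon$;
\item[\rm(ii)] there is $\gamma'>0$ such that $M(n,m,\varepsilon)\geq(1/\varepsilon)^{\gamma'\log(1/\varepsilon)}$ for all $n\geq3$, all $m\geq2$, and all small enough $\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{(i):} Put $c'(A)=c(A)$ if $\pi_qc(A)=\bar c_q(A_q)$ for all $q$, and $c'(A)=\prod_q\bar c_q(A_q)$ otherwise. Then $c'$ is $\{q\}$-separable for every $q$. If $n=2$ or $m=1$, this makes $c'$ separable. Lemma~\ref{L:basic}(ii) gives $\dist(c)\leq n\viol(c)$.

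\underline{(ii):} It suffices to consider $n=3$ and $m=2$. Take the graph above for $\beta=4\varepsilon$, and let $\tau N^3$ be its number of triangles. The menus of dimension $q$ are copies of $\{0,1\}$, indexed by the $q$-th part. Let $c(u_1,u_2,u_3)$ consist of the $y\in\{0,1\}^3$ such that
\[
y_1\leq y_2\ \text{ if $u_1u_2$ is an edge},\qquad y_2\leq y_3\ \text{ if $u_2u_3$ is an edge},\qquad y_1\leq y_3\ \text{ if $u_1u_3$ is not an edge}.
\]
Each of the three conditions \textit{prescribes} a subset of $\{0,1\}^2$ for a pair of vertices. The projections onto $\{1,2\}$ and $\{2,3\}$ are always the prescribed ones, since we may take $y_3=1$ and $y_1=0$, respectively. The projection onto $\{1,3\}$ is the prescribed one unless $u_1u_2u_3$ is a triangle. Hence $\viol(c)\leq2\tau$.

Let $c'$ be separable and differ from $c$ on a fraction $\delta$ of the menus. For each two-element $S$, the set $c'_S(u_S)$ is the prescribed one for all but $(\delta+\tau)N^2$ pairs $u_S$. Every triangle contains an exceptional pair. Otherwise $c'$ would select an alternative with $y_1=1$, $y_3=0$ and $y_1\leq y_2\leq y_3$. So $3(\delta+\tau)\geq4\varepsilon$, which gives $\delta\geq\varepsilon$ for small $\varepsilon$. Thus $M(3,2,\varepsilon)\geq1/(2\tau)$.
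\end{proof}

\section{Stability in many dimensions}\label{S:many}

Define $F_0(d)=d+1$, and let $F_{r+1}(d)$ be the result of applying $F_r$ to $d$ a total of $d$ times. Thus $F_1(d)=2d$ and $F_2(d)=d\,2^d$. For $d\geq1$, the number $F_r(d)$ is nondecreasing in both arguments. Every primitive recursive function is eventually dominated by some $F_r$, and by $r\mapsto F_r(r)$ \citep{LW}.

\begin{theorem}\label{T:main}
Let $r\geq2$, $n=8r+27$, and $k\geq n$. There is a joint choice $c$ with $n$ dimensions, on a binary domain, such that
\[
\dist(c)\geq2^{-kn}\qquad\text{and}\qquad\viol(c)\leq4^n\,2^{-F_r(k)}.
\]
\end{theorem}

The proof has two parts. We first build a system of inference rules that reaches an extremely rare conclusion even after some of its facts are erased. We then show that separability of binary choices can enforce these rules.

\subsection*{Inferences that survive erasures}

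A \textit{rule system} consists of finitely many relation symbols and finitely many rules $\alpha_1\wedge\dots\wedge\alpha_j\Rightarrow\alpha$, with $j\geq1$. Here each $\alpha_i$, and $\alpha$, is an \textit{atom}: a symbol applied to pairwise distinct variables. The system \textit{uses $w$ variables} if every arity is at most $w$ and no rule has more than $w$ variables. A \textit{model} on a set $V$ interprets the symbols as relations on $V$ so that every rule holds for all values of its variables, equal values included. A \textit{fact} of a model is a statement $R(\bar x)$ that is true in it.

We take $V=\mathbb F_2^D$. For a pair $P=(p,p')\in V^2$ and $1\leq d\leq D$, let $[P]_d$ consist of the first $d$ coordinates of $p+p'$. Let $e_1,\dots,e_d$ be the unit vectors.

\begin{definition}
The \textit{frame of depth $d$} consists of four binary and two quaternary relations on $V$:
\begin{align*}
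\Zero(P)&:\ [P]_d=0, & \Unit(P)&:\ [P]_d\in\{e_1,\dots,e_d\},\\
\First(P)&:\ [P]_d=e_1, & \Last(P)&:\ [P]_d=e_d,\\
\Same(P,P')&:\ [P]_d=[P']_d, & \Next(P,P')&:\ ([P]_d,[P']_d)=(e_t,e_{t+1})\text{ for some }t<d.
\end{align*}
The letter $\Phi$ ranges over these six names.
\end{definition}

A frame of depth $d$ lets us count from $1$ to $d$, with pairs as numerals. We use pairs because erasing a small part of $V$ cannot remove all the pairs with a given sum.

\begin{definition}
A set $\Good$ of finite sequences from $V$ is \textit{$(\eta,h)$-thick} if it contains the empty sequence and, for each $\bar x\in\Good$ of length less than $h$, it contains $(u,\bar x)$ for at least $(1-\eta)|V|$ elements $u$. We write $G=\{u\in V:(u)\in\Good\}$.
\end{definition}

The next lemma turns a shallow frame into a very deep one.

\begin{lemma}\label{L:amplify}
For every $r\geq0$ there is a rule system $\Pi_r$ that uses $2r+6$ variables. Among its symbols are six \emph{input} symbols $\Phi^{\inp}$, six \emph{output} symbols $\Phi^{\outp}$, and some \emph{data} symbols of arity $r+1$. For all $d\geq1$ and $D\geq F_r(d)$, it has a model $\Amod$ on $\mathbb F_2^D$ such that:
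\begin{itemize}
\item[\rm(i)] the input symbols form the frame of depth $d$, and the output symbols form the frame of depth $F_r(d)$;
\item[\rm(ii)] let $\Good$ be $(\eta,r+1)$-thick with $\eta<1/4$, and let $\Bmod$ be a model of $\Pi_r$ on the same set. If $\Bmod$ contains the input facts of $\Amod$ with entries in $G$, and the data facts of $\Amod$ on tuples in $\Good$, then it contains the output facts of $\Amod$ with entries in $G$.
\end{itemize}
\end{lemma}

\begin{proof}
We argue by induction on $r$.

\underline{Base:} The data symbols are $\Bit_0$ and $\Bit_1$, and $\Bit_i(p)$ holds in $\Amod$ when coordinate $d+1$ of $p$ is $i$. Write $b(P)$ for coordinate $d+1$ of $p+p'$. Each line below stands for all the rules obtained by replacing its conditions on $b$ with $\Bit$ atoms that satisfy them:
\begin{align*}
\Phi^{\inp}(P)\wedge b(P)=0&\Rightarrow\Phi^{\outp}(P)&&\text{for }\Phi=\Zero,\First,\Unit,\\
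\Zero^{\inp}(P)\wedge b(P)=1&\Rightarrow\Phi^{\outp}(P)&&\text{for }\Phi=\Unit,\Last,\\
\Same^{\inp}(P,P')\wedge b(P)=b(P')&\Rightarrow\Same^{\outp}(P,P'),\\
\Next^{\inp}(P,P')\wedge b(P)=b(P')=0&\Rightarrow\Next^{\outp}(P,P'),\\
\Last^{\inp}(P)\wedge\Zero^{\inp}(P')\wedge b(P)=0\wedge b(P')=1&\Rightarrow\Next^{\outp}(P,P').
\end{align*}
These $26$ rules hold for the frames of depths $d$ and $d+1$. Each fact of depth $d+1$ follows by one of them from facts about its own entries. This proves (i) and (ii).

\underline{Step:} The system $\Pi_{r+1}$ runs $\Pi_r$ a total of $d$ times. It has new input and output symbols. For each symbol $R$ of $\Pi_r$ it has a symbol $R^*$ with two more arguments. For each data symbol $R$ of $\Pi_r$ it has two data symbols $H_{R,0}$ and $H_{R,1}$ with one more argument. We write $\Phi^{\inp*}$ and $\Phi^{\outp*}$ for the starred input and output symbols of $\Pi_r$.

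The rules are of two kinds. Each rule of $\Pi_r$ is \textit{lifted}, by starring all its atoms and prefixing the same new pair of variables $P$ to their arguments. In addition, for every data symbol $R$ of $\Pi_r$ and every $\Phi$, there are the rules
\begin{align}
\Unit^{\inp}(P)\wedge\Same^{\inp}(P,(u,u'))\wedge H_{R,0}(u,\bar x)\wedge H_{R,1}(u',\bar x)&\Rightarrow R^*(P,\bar x),\label{E:decode}\\
\First^{\inp}(P)\wedge\Phi^{\inp}(\bar x)&\Rightarrow\Phi^{\inp*}(P,\bar x),\label{E:start}\\
\Next^{\inp}(P,P')\wedge\Phi^{\outp*}(P,\bar x)&\Rightarrow\Phi^{\inp*}(P',\bar x),\label{E:next}\\
\Last^{\inp}(P)\wedge\Phi^{\outp*}(P,\bar x)&\Rightarrow\Phi^{\outp}(\bar x).\label{E:end}
\end{align}
This system uses $2r+8$ variables.

To define the model, put $d_0=d$ and $d_t=F_r(d_{t-1})$, so that $d_d=F_{r+1}(d)$. For $t\in[d]$, let $\Amod_t$ be the model of $\Pi_r$ on $V$ with input depth $d_{t-1}$. In $\Amod$, interpret the new input and output symbols as (i) requires. Let $R^*(P,\bar x)$ hold when, for some $t\in[d]$, we have $[P]_d=e_t$ and $R(\bar x)$ holds in $\Amod_t$. Let $H_{R,i}(u,\bar x)$ hold when $h_R(u,\bar x)=i$, where
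\[
h_R(u,\bar x)=\sum_{t=1}^d u_t\cdot\mathbf 1[R(\bar x)\text{ holds in }\Amod_t]\ \in\ \mathbb F_2 .
\]
The lifted rules hold because each $\Amod_t$ is a model. Rules \eqref{E:start}--\eqref{E:end} hold because the depths match. Rule \eqref{E:decode} holds because $[(u,u')]_d=e_t$ implies
\begin{equation}\label{E:linear}
h_R(u,\bar x)+h_R(u',\bar x)=\mathbf 1[R(\bar x)\text{ holds in }\Amod_t].
\end{equation}

It remains to prove (ii). Let $\Good$ be $(\eta,r+2)$-thick, and let $\Bmod$ be as in the hypothesis. Since $|G|>|V|/2$, for each $t\in[d]$ there is a pair $P_t\in G^2$ with sum $e_t$. Interpreting each $R$ as $R^*(P_t,\cdot)$ in $\Bmod$ gives a model $\Bmod_t$ of $\Pi_r$, by the lifted rules.

Let $R(\bar x)$ be a data fact of $\Amod_t$ with $\bar x\in\Good$. Since $4\eta<1$, there are $u$ and $u'=u+e_t$ such that $u,u'\in G$ and $(u,\bar x),(u',\bar x)\in\Good$. By \eqref{E:linear}, after swapping $u$ and $u'$ if necessary, all the premises of \eqref{E:decode} hold in $\Amod$ with $P=P_t$. By hypothesis they hold in $\Bmod$. So $\Bmod_t$ contains $R(\bar x)$.

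Now consider only facts with entries in $G$. By \eqref{E:start}, $\Bmod_1$ contains the input facts of $\Amod_1$. Whenever $\Bmod_t$ contains the input facts of $\Amod_t$, it contains its output facts, by the induction hypothesis. If $t<d$, rule \eqref{E:next} then gives $\Bmod_{t+1}$ the input facts of $\Amod_{t+1}$. For $t=d$, rule \eqref{E:end} gives the conclusion.
\end{proof}

We now state what is needed in terms of the fraction of erased facts.

\begin{lemma}\label{L:robust}
Let $r\geq2$ and $w=2r+6$. There is a rule system $\Gamma_r$ that uses $w$ variables, has at most $2^w$ symbols, and has exactly two premises in each rule. It has a binary symbol $Z$ such that, for every $k\geq1$, some model $\Amod$ on a set $V$ of size $2^{F_r(k)}$ satisfies the following:
\begin{itemize}
\item[\rm(i)] $Z$ is equality in $\Amod$;
\item[\rm(ii)] let $\theta=2^{-(k+4)w}$, and let $\Bmod$ be a model on $V$ that, for each symbol of arity $a$, lacks at most $\theta|V|^a$ facts of $\Amod$. Then $Z$ is nonempty in $\Bmod$.
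\end{itemize}
\end{lemma}

\begin{proof}
Start from $\Pi_r$ and its model with $d=k$ and $D=F_r(k)$. Put $Z=\Zero^{\outp}$, so that (i) holds. For each $\Phi$, of arity $a\in\{2,4\}$, add the valid rule
\begin{equation}\label{E:seed}
\Zero^{\inp}(u_1,p_1)\wedge\dots\wedge\Zero^{\inp}(u_a,p_a)\wedge\Phi^{\inp}(u_1,\dots,u_a)\Rightarrow\Phi^{\inp}(p_1,\dots,p_a).
\end{equation}
Counting along the induction, we now have $10+12r+2^{r+2}$ symbols and $30+18r+2^{r+1}$ rules, each with at most six premises.

Replace each rule $\alpha_1\wedge\dots\wedge\alpha_j\Rightarrow\alpha$, with variables $\bar x$, by the rules
\[
\alpha_1\wedge\alpha_1\Rightarrow C_1(\bar x),\qquad C_{i-1}(\bar x)\wedge\alpha_i\Rightarrow C_i(\bar x)\quad(2\leq i\leq j),\qquad C_j(\bar x)\wedge C_j(\bar x)\Rightarrow\alpha .
\]
The symbols $C_i$ are new, and $\Amod$ interprets $C_i$ as $\alpha_1\wedge\dots\wedge\alpha_i$. Every model of the resulting system $\Gamma_r$ satisfies the old rules. There are at most $190+120r+2^{r+4}\leq2^w$ symbols.

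To prove (ii), put $\eta=2^{-k-2}$. Call a tuple \textit{spoiled} if $\Bmod$ lacks a fact of $\Amod$ on that tuple. At each length, at most a fraction $2^w\theta$ of the tuples are spoiled. Working down from length $w$, call $\bar x$ \textit{bad} if it is spoiled, or if it has length less than $w$ and $(u,\bar x)$ is bad for more than $\eta|V|$ elements $u$. The fraction $\beta_j$ of bad $j$-tuples satisfies $\beta_w\leq2^w\theta$ and $\beta_j\leq2^w\theta+\beta_{j+1}/\eta$. Hence $\beta_0\leq2^{w+1}\theta\eta^{-w}<1$, and the empty sequence is not bad. So the tuples of length at most $w$ that are not bad form an $(\eta,w)$-thick set $\Good$, on which $\Bmod$ contains all the facts of $\Amod$.

Let $\Phi^{\inp}(p_1,\dots,p_a)$ be a fact of $\Amod$ with entries in $G$. Choose $u_a,\dots,u_1$ in this order, so that $u_i$ agrees with $p_i$ in the first $k$ coordinates, and both $(u_i,p_i)$ and $(u_i,\dots,u_a)$ lie in $\Good$. This is possible because $2\eta<2^{-k}$. By \eqref{E:seed}, $\Bmod$ contains the fact. Lemma~\ref{L:amplify}(ii) now shows that $Z(p,p)$ holds in $\Bmod$ for every $p\in G$.
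\end{proof}

\subsection*{From rules to joint choices}

We want some dimensions to report facts about elements of $V$ that are offered in other dimensions. Separability seems to forbid this, because a report cannot react when the element it describes is replaced. We solve the problem by letting reports refer to \textit{keys}. A report is binding only when its keys match the current picks. When an element is replaced, the single bit picked in its dimension is enough to release all the old reports.

\begin{proof}[Proof of Theorem~\ref{T:main}]
Take $w$, $\Gamma_r$, $\Amod$, $V$ and $\theta$ from Lemma~\ref{L:robust}. Note that $n=4w+3$ and $w\geq10$.

\medskip
\underline{The joint choice:} A \textit{key} is an element of $\{0,1\}^3$. A \textit{label} is an expression
\[
R\big((i_1,\kappa_1),\dots,(i_a,\kappa_a)\big),
\]
where $R$ is a symbol of arity $a$, the indices $i_1,\dots,i_a\in[w]$ are distinct, and $\kappa_1,\dots,\kappa_a$ are keys. The set $\Lambda$ of labels has at most $(16w)^w$ elements.

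Every one-dimensional menu is a copy of $\{0,1\}$. The dimensions are as follows:
\begin{itemize}
\item for each $i\in[w]$, a \textit{carrier}, with menu $x_i\in V$ and pick $y_i$;
\item for each $i\in[w]$ and $h\in[3]$, a \textit{selector}, with menu $s_{ih}\in\{0,1\}$ and pick $t_{ih}$;
\item for each $j\in[3]$, a \textit{reporter}, with menu $\ell_j\in\Lambda$ and pick $z_j$.
\end{itemize}
So a menu is a triple $(x,s,\ell)$, and an alternative is a triple $(y,t,z)$. Carrier $i$ and its three selectors form \textit{register} $i$, and $t_i=(t_{i1},t_{i2},t_{i3})$ is a key.

A \textit{table} is a map $\nu\colon[w]\times\{0,1\}^3\to V$ such that $\nu(i,\kappa)\neq\nu(i',\kappa')$ whenever $i\neq i'$. Substituting its values into a label gives a statement that is true or false in $\Amod$. A table $\nu$ \textit{supports} $(y,t,z)$ at $(x,s,\ell)$ if the following hold.
\begin{itemize}
\item[(a)] For each $j$, we have $z_j=1$ if and only if $\ell_j$ is true under $\nu$.
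\item[(b)] For each $i$, there are a two-element set $J\subseteq[3]$ and $\sigma\in\{0,1\}^J$ such that
\begin{itemize}
\item[(b1)] $\nu(i,\kappa)=x_i$ for both keys $\kappa$ that extend $\sigma$;
\item[(b2)] $t_{ih}=\sigma_h$ for every $h\in J$ with $s_{ih}=y_i$.
\end{itemize}
\end{itemize}
Call a menu \textit{proper} if $x_1,\dots,x_w$ are distinct. At a proper menu, let $c$ select all the alternatives supported by some table. There is at least one, as we see by taking $\nu(i,\cdot)=x_i$ and $t=0$. At any other menu, let $c$ select all alternatives.

Say that register $i$ is \textit{locked} if $s_{i1}=s_{i2}=s_{i3}=y_i$. Condition (b) implies:
\begin{equation}\label{E:locked}
\text{if $\nu$ is a supporting table and register $i$ is locked, then }\nu(i,t_i)=x_i.
\end{equation}

\medskip
\underline{The violation rate:} Changing the menu of a reporter or of a selector does not affect properness. At a proper menu, we can adapt a chosen alternative to such a change by altering only the pick in that dimension, with the same table. For a reporter, (a) dictates the new pick. For a selector $(i,h)$, take $t_{ih}=\sigma_h$ if $h\in J$. So $\viol_{-\{q\}}(c)=0$ for these dimensions $q$.

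Let $q$ be carrier $i$, and fix the menus of all other dimensions. If two other carriers have equal menus, then $c$ always selects all alternatives, and no violation occurs. Otherwise, let $\Omega$ be the union of the sets $\pi_{-\{q\}}c(x,s,\ell)$ over the values $x_i$ that make the menu proper. It is nonempty because $|V|\geq w$. For each $\omega\in\Omega$ fix a table $\nu_\omega$ that witnesses this membership. Let $W\subseteq V$ be the set of all values of these tables. Then $|W|\leq8w2^n$, and $W$ contains the menus of the other carriers.

We claim that $\pi_{-\{q\}}c(x,s,\ell)=\Omega$ whenever $x_i\notin W$. Such a menu is proper, so one inclusion is clear. For the other, fix $\omega\in\Omega$. Choose $y_i$ different from at least two of $s_{i1},s_{i2},s_{i3}$, and let $J$ consist of two such positions. Then (b2) is vacuous for $i$. The three labels mention at most three keys with index $i$. Hence one of the four elements $\sigma\in\{0,1\}^J$ is extended by none of these keys. Redefine $\nu_\omega(i,\kappa)=x_i$ for the two keys that extend $\sigma$. The result is a table, because $x_i\notin W$. It satisfies (b1) for $i$, and it affects neither the three labels nor the other registers. This proves the claim.

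Thus $\viol_{-\{q\}}(c)\leq2|W|/|V|\leq16w2^n/|V|$ for each of the $w$ carriers. Lemma~\ref{L:basic}(i) gives
\[
\viol(c)\leq16w^22^n/|V|\leq4^n\,2^{-F_r(k)}.
\]

\medskip
\underline{The distance:} Let $c'$ be separable. Call a menu \textit{intact} if it is proper and $c'$ equals $c$ there. Let $\delta$ be the fraction of menus that are not intact, and put $K=w^w8^w|\Lambda|^3$. We shall prove that
\begin{equation}\label{E:goal}
\delta>\theta/K.
\end{equation}
Suppose not. Then $\delta<|\Lambda|^{-3}$, so every triple of labels occurs in an intact menu. Since $c'$ is separable, we obtain:
\begin{equation}\label{E:reports}
\text{for every alternative chosen by $c'$ at any menu, some table satisfies (a).}
\end{equation}

We extract relations $\Bmod$ on $V$ from $c'$. Say that $R(p_1,\dots,p_a)$ is \textit{denied} if there are a menu, an alternative chosen there by $c'$, distinct indices $i_1,\dots,i_a$, and a reporter $j$ such that:
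\begin{itemize}
\item registers $i_1,\dots,i_a$ are locked, and $(x_{i_1},\dots,x_{i_a})=(p_1,\dots,p_a)$;
\item $\ell_j=R((i_1,t_{i_1}),\dots,(i_a,t_{i_a}))$ and $z_j=0$.
\end{itemize}
The facts of $\Bmod$ are the statements that are not denied. We verify three properties.

\smallskip
\textit{First, $\Bmod$ lacks few facts of $\Amod$.} Suppose that a fact $R(\bar p)$ of $\Amod$ is denied through $i_1,\dots,i_a$ at a menu $A$. Let $S$ consist of these $a$ carriers, all selectors, and all reporters. Then $A_S$ extends to no intact menu. Indeed, we could otherwise pass to that menu keeping $S$, and (a) and \eqref{E:locked} would force $z_j=1$. There are $|V|^a8^w|\Lambda|^3$ partial menus on $S$, and at most a fraction $\delta$ of them extend to no intact menu. Each determines $\bar p$, and there are at most $w^w$ choices of $i_1,\dots,i_a$. So $\Bmod$ lacks at most $K\delta|V|^a\leq\theta|V|^a$ facts with symbol $R$.

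\smallskip
\textit{Second, $\Bmod$ is a model of $\Gamma_r$.} Take a rule $\alpha_1\wedge\alpha_2\Rightarrow\alpha$ and values of its variables for which $\alpha$ is denied, say through $i_1,\dots,i_a$ and $j$. Identify the variables of $\alpha$ with $i_1,\dots,i_a$, and the other variables of the rule with distinct remaining indices in $[w]$. Starting from the menu and the alternative that deny $\alpha$, make three changes of menu. In each change, keep all the dimensions that are not mentioned.
\begin{enumerate}
\item Set the carriers of the other variables to the values of these variables.
\item For each such variable $i$, set its three selectors to the current pick $y_i$. The registers of all the variables of the rule are now locked.
\item Give the two reporters other than $j$ the labels obtained from $\alpha_1$ and $\alpha_2$ by replacing each variable $i$ with $(i,t_i)$, where $t_i$ is the current key.
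\end{enumerate}
We reach an alternative chosen by $c'$ in which still $z_j=0$. Let $\nu$ be a table given by \eqref{E:reports}. The rule holds in $\Amod$ under the assignment $i\mapsto\nu(i,t_i)$, and its conclusion is false there. So one of its premises is false, and the corresponding reporter picks $0$. That premise is therefore denied for the given values, as required.

\smallskip
\textit{Third, $Z$ is empty in $\Bmod$.} Given $p,p'\in V$, take any menu with $x_1=p$ and $x_2=p'$, and any alternative chosen there by $c'$. Lock registers $1$ and $2$ as in change~2. Then give the first reporter the label $Z((1,t_1),(2,t_2))$, keeping all other dimensions. Since $Z$ is equality in $\Amod$, this label is false under every table. By \eqref{E:reports} we get $z_1=0$, so $Z(p,p')$ is denied.

\smallskip
These three properties contradict Lemma~\ref{L:robust}(ii), which proves \eqref{E:goal}.

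Finally, $K\leq(2^{15}w^4)^w$, and $2^{19}w^4\leq2^{4w+3}\leq2^k$ because $w\geq10$. Hence $\theta/K\geq2^{-2kw}$. The fraction of improper menus is at most $w^2/|V|\leq w^22^{-k2^k}\leq2^{-3kw}$. Therefore $c'$ differs from $c$ on at least a fraction $2^{-2kw}-2^{-3kw}\geq2^{-kn}$ of the menus.
\end{proof}

\begin{remark}[\it Rationalizability]
In this construction each alternative belongs to exactly one menu. So $c$ maximizes the utility that equals $1$ on chosen alternatives and $0$ elsewhere. On binary domains, the theorem thus holds even for rationalizable joint choices.
\end{remark}

\section{Separability tests}\label{S:tests}

So far we have considered one way of examining the data. A cleverer experimenter might select each menu in the light of earlier answers, or reject on statistical grounds without having seen a violation. We show that this brings at most a polynomial gain, even on complete domains.

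\begin{definition}
An \textit{$\varepsilon$-test} is a randomized procedure that knows $X_1,\dots,X_n$ and observes a complete joint choice $c$ at menus that it selects adaptively. It must accept with probability at least $2/3$ if $c$ is separable, and reject with probability at least $2/3$ if $\dist(c)\geq\varepsilon$. We denote by $T(n,m,\varepsilon)$ the least positive number of observations that suffices, for all $X_1,\dots,X_n$, when $c$ is known to have width at most $m$.
\end{definition}

\begin{theorem}\label{T:tests}
For all $n$, $m$ and $0<\varepsilon<\varepsilon'<1$, we have:
\begin{itemize}
\item[\rm(i)] $T(n,m,\varepsilon)\leq2n\,\big(2M(n,m,\varepsilon)+1\big)$;
\item[\rm(ii)] $M(n,m,\varepsilon')\leq20n\,\big(10n\,T(n,m,\varepsilon)^2\big)^{n+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{(i):} Write $M=M(n,m,\varepsilon)$. For each $q$, draw $\lfloor2M\rfloor+1$ independent pairs as in the definition of $\viol_{-\{q\}}$, and reject if a violation appears. Separable choices are always accepted. If $\dist(c)\geq\varepsilon$, then $\sum_q\viol_{-\{q\}}(c)\geq1/M$ by Lemma~\ref{L:basic}(i), so $c$ is accepted with probability at most $e^{-2}$.

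\underline{(ii):} Write $T=T(n,m,\varepsilon)$ and $N=10nT^2$. Toward a contradiction, let $c$ have width at most $m$, with $\dist(c)\geq\varepsilon'$ and $nN^{n+1}\viol(c)<1/20$. Regard all its items as elements of some $[u]$.

Consider the complete domain with $L$ items in each dimension. For each of its one-dimensional menus $B_q$, fix a map $g_{B_q}\colon[u]\to B_q$. Call $B_q$ \textit{large} if $|B_q|\geq u$, and in that case take the map to be injective. Given maps $f_q$ from these menus to $\Menus_q$, the relabelling $c^f(B)=g_B(c(f(B)))$ is a complete joint choice of width at most $m$. We draw $f$ in two ways.

In the first experiment, all values $f_q(B_q)$ are uniform and independent. Choose $\lambda<1$ with $\lambda^n\varepsilon'\geq\varepsilon$. With probability tending to one as $L\to\infty$, for every $q$ and every $A_q\in\Menus_q$, at least a fraction $\lambda/|\Menus_q|$ of the $B_q$ are large and mapped to $A_q$.

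In this event $\dist(c^f)\geq\varepsilon$. Indeed, let $c'$ be separable on the complete domain. For each $A_q$, draw uniformly and independently a large $\rho(A_q)$ that is mapped to $A_q$. Relabel $c'$ through $\rho$ and through left inverses of the maps $g_{\rho(A_q)}$ restricted to $A_q$. This gives a separable joint choice on $\Menus$, which equals $c$ at $A$ whenever $c'=c^f$ at $\rho(A)$. For uniform $A$, the law of $\rho(A)$ is at most $\lambda^{-n}$ times the uniform law. Hence $\varepsilon'\leq\lambda^{-n}\Pr[c'(B)\neq c^f(B)]$, as claimed. So the test accepts with probability at most $1/3+o(1)$ in the first experiment.

In the second experiment, first draw a list of $N$ independent uniform members of each $\Menus_q$. Then let each $f_q(B_q)$ be the member at an independent uniform position of the list. By a union bound and Lemma~\ref{L:basic}(i), the restriction of $c$ to the product of the lists is separable, except with probability at most $nN^{n+1}\viol(c)<1/20$. When it is separable, so is $c^f$. Thus the test accepts with probability at least $(2/3)(19/20)>3/5$.

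The test depends on at most $T$ values of each $f_q$. If we draw these values only when they are needed, the two experiments can be made to coincide until a position of some list is drawn twice. This happens with probability at most $nT^2/(2N)=1/20$. For large $L$, this contradicts the two bounds on the acceptance probability.
\end{proof}

Together with Theorems~\ref{T:finite} and~\ref{T:poly}, this shows that $T(n,m,\varepsilon)$ is always finite, and that it is polynomial in $1/\varepsilon$ exactly when $n=2$ or $m=1$. Theorem~\ref{T:main} yields much more.

\begin{corollary}\label{C:main}
Let $f$ be a primitive recursive function.
\begin{itemize}
\item[\rm(i)] There is $n$ such that $M(n,2,\varepsilon)$ and $T(n,2,\varepsilon)$ exceed $f(\lceil1/\varepsilon\rceil)$ for all small enough $\varepsilon$.
\item[\rm(ii)] For each fixed $\varepsilon\in(0,1)$, both $M(n,2,\varepsilon)$ and $T(n,2,\varepsilon)$ exceed $f(n)$ for all large enough $n$.
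\end{itemize}
\end{corollary}

\begin{proof}
We may assume that $f$ is positive and nondecreasing. It suffices to prove the statements about $M$ for every such $f$. Indeed, apply them to the function $j\mapsto20j\,(10jf(2j)^2)^{j+1}$, with $\varepsilon'=2\varepsilon$ in (i) and any $\varepsilon'\in(\varepsilon,1)$ in (ii), and then use Theorem~\ref{T:tests}(ii).

\underline{(i):} Choose $r\geq2$ such that $F_r(k)>4^kf(2^{(k+1)^2})$ for all large $k$. Put $n=8r+27$ and $k=\lfloor\log_2(1/\varepsilon)/n\rfloor$. For small $\varepsilon$ we have $k\geq n$ and $\lceil1/\varepsilon\rceil\leq2^{(k+1)^2}$. Theorem~\ref{T:main} gives $M(n,2,\varepsilon)\geq4^{-n}2^{F_r(k)}>f(\lceil1/\varepsilon\rceil)$.

\underline{(ii):} Put $n_r=8r+27$, and let $c$ be given by Theorem~\ref{T:main} with $k=n_r$. Put $t_r=a\,2^{n_r^2}$, where $a=\lceil-\ln(1-\varepsilon)\rceil$. On $t_r$ disjoint blocks of $n_r$ dimensions, let $C$ select the Cartesian product of the sets that $c$ selects in each block. Then $\viol(C)\leq t_r\viol(c)$.

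A separable $C'$ induces a separable joint choice on each block. It can equal $C$ at a menu only if all these induced choices equal $c$ there, and these events are independent. Hence
\[
\dist(C)\geq1-\big(1-2^{-n_r^2}\big)^{t_r}\geq1-e^{-a}\geq\varepsilon .
\]
For $t_rn_r\leq n<t_{r+1}n_{r+1}$, it follows that $M(n,2,\varepsilon)\geq2^{F_r(n_r)}/(t_r4^{n_r})$. The function $r\mapsto t_r4^{n_r}f(t_{r+1}n_{r+1})$ is primitive recursive, so it is smaller than $F_r(n_r)$ for large $r$. Thus $M(n,2,\varepsilon)>f(n)$ for large $n$.
\end{proof}

\section{Conclusions}\label{S:conclusions}

We have compared the frequency with which a joint choice violates separability and the fraction of its selections that separability cannot explain. The first controls the second linearly in two dimensions, and also when there are no ties. A bound on the number of ties preserves some control. However, two picks per dimension already make it weaker than any polynomial in three dimensions, and weaker than any given primitive recursive rate in sufficiently many dimensions. For an experimenter, allowing subjects to report ties therefore changes what a clean sample can certify in the worst case.

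Two directions remain open. The first is quantitative. Theorem~\ref{T:finite} gives no explicit upper bound, and we have not tried to optimize the number $8r+27$. We do not know the true level of $M(n,2,\cdot)$ in the hierarchy, nor its order of growth for $n=3$.

The second concerns stochastic joint choices, where separability requires marginal probabilities to be independent of the other menus, and total variation is the natural distance. Our proof uses exact exclusions along very long chains of inference. Small probabilistic errors could accumulate along such chains, so the proof does not transfer to that setting.

\end{document}
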